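# A Sharp Threshold for Output-Conditional Timing Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff and Vadhan call a program *output-conditionally (OC) timing-private* if its runtime is differentially private given its output. They show that a program whose output and runtime are jointly $\varepsilon$-differentially private is $2\varepsilon$-OC-timing-private. Their framework aims to reach smaller timing budgets through short delays. We show that any budget below $2\varepsilon$ can cost an exponential slowdown, however the program is rewritten.

Fix $\varepsilon$ with $e^\varepsilon$ rational, $\varepsilon'<2\varepsilon$, and $\gamma>0$. We give a mechanism on $n$-bit datasets, under Hamming adjacency, with a jointly $\varepsilon$-private RAM implementation in expected time $O(\log n)$. On a uniformly random dataset, every $(\varepsilon',\delta)$-OC-timing-private implementation takes $\Omega(n/\log n)$ steps with probability at least $1-\delta/\delta^*-\gamma$, where $\delta^*=(e^\varepsilon-e^{\varepsilon'/2})^2/(e^{2\varepsilon}-1)$. The bound is unconditional and tolerates total variation error $\Omega(1/(n\sqrt{\log n}))$. The probability $1-\delta/\delta^*$ is matched by tossing a coin and padding to the worst case. If joint privacy is instead measured by approximate or concentrated differential privacy, a similar bound holds for every finite $\varepsilon'$.

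Our example also refutes the framework's chaining lemma when the first stage is randomized. We prove a corrected lemma for second stages that satisfy pure differential privacy. The lower bound shows that its additional loss is necessary.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the output of a computation reveals about any one record. An analyst who waits for that output also learns how long the computation took, and this can defeat the guarantee [HPN11, JMRO22]. Padding every execution to the worst-case runtime closes the channel, but is expensive when slow executions are rare. Two definitions allow a program to stop early while controlling what this reveals.

Let $Y_P(x)$ and $T_P(x)$ be the output and runtime of a program $P$ on dataset $x$. Write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in S]\le e^\varepsilon\Pr[X'\in S]+\delta$ for every set $S$, and likewise with $X$ and $X'$ exchanged.

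**Definition 1** (Joint Output/Timing Privacy [BDNT23, RV24]). $P$ is *$(\varepsilon,\delta)$-jointly private* if $(Y_P(x),T_P(x))\approx_{\varepsilon,\delta}(Y_P(x'),T_P(x'))$ for all adjacent $x,x'$. We omit $\delta$ when it is zero.

**Definition 2** (OC-Timing Privacy [RV24]). $P$ is *$(\varepsilon',\delta)$-OC-timing-private* if, for all adjacent $x,x'$ and every output $y$ that is possible on both,
$$T_P(x)\big|_{Y_P(x)=y}\ \approx_{\varepsilon',\delta}\ T_P(x')\big|_{Y_P(x')=y}.$$

The appeal of Definition 2 is that the runtime receives its own budget $\varepsilon'$, which one hopes to make small by spending time rather than accuracy. Ratliff and Vadhan [RV24] offer two routes to it. First, an $\varepsilon$-jointly private program is $(2\varepsilon,0)$-OC-timing-private (their Lemma 35). Second, they assert that a chain of timing-stable components can be given any budget $\varepsilon'>0$ by adding a delay of $O(t(1+\log(1/\delta)/\varepsilon'))$, where $t$ is the total timing stability (their Lemma 48 and Theorem 49).

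Earlier limitations on timing privacy concern other regimes. The closest is due to Ben Dov, David, Naor, and Tzalik [BDNT23]. They exhibit an efficient randomized algorithm whose output distribution has no subexponential implementation with a runtime that reveals nothing about the input or the output. That result requires zero leakage. Awan and Rao [AR23] measure and remove the leakage of rejection samplers. Ratliff and Vadhan [RV25] prove error lower bounds for pure joint privacy on datasets of unbounded size, and Ghazi and Ratliff [GR26] prove an impossibility result for users with unboundedly many records. Blocki et al. [BFGM24] show that output privacy alone can preclude sublinear time.

These works leave two questions open, even when the dataset size is public and $\delta$ is a positive constant:

1. Can the factor $2$ be lowered cheaply by choosing a better program for the same mechanism?
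2. Does chaining deliver small timing budgets when the components are randomized?

### 1.1 Our Results

We answer both questions in the negative. For $\varepsilon>0$ and $0\le\varepsilon'\le2\varepsilon$, define
$$\delta^*=\delta^*(\varepsilon,\varepsilon')=\frac{(e^{\varepsilon}-e^{\varepsilon'/2})^2}{e^{2\varepsilon}-1}.$$
This is the optimal privacy curve of a $2\varepsilon$-bounded-range mechanism [DR19, DDR20]. Every $\varepsilon$-jointly private program is $(\varepsilon',\delta^*)$-OC-timing-private as it stands. To reach a smaller $\delta$, one can pad to the worst-case runtime with probability $1-\delta/\delta^*$ (Lemma 8). Our main result says that, in general, no program can be fast more often.

**Theorem 3** (special case of Theorem 13). *Fix $\varepsilon>0$ with $e^\varepsilon$ rational, $0\le\varepsilon'<2\varepsilon$, and $\gamma\in(0,1)$. There is a constant $c>0$ such that, for all large $n$, some mechanism $M$ on $\{0,1\}^n$ with Hamming adjacency has the following properties.*

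1. *An $\varepsilon$-jointly private RAM program samples exactly from $M(x)$, in expected time $O(\log n)$ on every $x$.*
2. *Let $P'$ be any $(\varepsilon',\delta)$-OC-timing-private RAM program whose output on every $x$ is within total variation distance $c/(n\sqrt{\log n})$ of $M(x)$. Then, for uniformly random $x$,*
$$\Pr\left[T_{P'}(x)\le \frac{cn}{\log n}\right]\le\frac{\delta}{\delta^*}+\gamma .$$

Thus the two definitions, which agree up to a factor $2$ in the pure privacy parameter, can differ exponentially in runtime. The error tolerance is optimal up to a factor $O(\sqrt{\log n})$, since $M$ has a constant-time implementation with $O(\log n)$ steps and error $O(1/n)$. Another setting of the parameters tolerates constant error. There the jointly private program takes $O(1)$ steps with probability $0.99$, and the lower bound becomes $\Omega(n)$.

Ratliff and Vadhan observe that approximate joint privacy does not imply OC-timing privacy, using a program that leaks on one rare output. That leak is easily removed. We show that such a gap can be inherent in the mechanism. For approximate and for concentrated joint privacy, the analogue of Theorem 3 holds for every finite $\varepsilon'$, with $\delta^*$ replaced by $1$ (Theorem 14).

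The fast program in Theorem 3 chains a transformation of timing stability zero with constant-time randomized response. Lemma 48 of [RV24] would make it perfectly timing-private, so that lemma is false as stated. We correct it for second stages that satisfy pure DP (Theorem 17). We also confirm the original conclusion when the first stage has deterministic output and the second is output-pure, which covers both of its applications in [RV24].

The idea of the lower bound is as follows. Our mechanism has a fast branch and a rare slow branch. The odds that a given output came from the slow branch depend on parities that no fast execution can see. An implementation must therefore behave as if these odds had their least favorable value. At that value, changing one record makes the fast branch $e^\varepsilon$ times less likely to produce the output, and the slow branch $e^\varepsilon$ times more likely. A budget below $2\varepsilon$ can then be met only by using extra fast executions on the neighboring dataset. This excess grows geometrically as more records change, until it exceeds the probability of the output itself.

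### 1.2 Future Work

Our mechanism is built for the lower bound, and we require an implementation to approximate its output distribution. It would be interesting to find the same threshold for a mechanism in common use, or for a task specified only by an accuracy guarantee.

Our proof counts the records that a program reads, so it cannot give superlinear bounds. We leave open whether the separation extends to programs that always read their entire input, and whether the logarithmic gap between $n/\log n$ and the worst-case runtime $O(n)$ can be closed.

## 2 Preliminaries

### 2.1 Model of Computation

We use the randomized RAM model of [RV24]. Each instruction takes one step and reads at most one memory cell. The instruction $\texttt{RAND}(N)$ returns a uniform element of $\{0,\dots,N\}$. A program designates its output by a pointer and a length. Programs halt with probability one, may contain hardcoded constants, and may depend arbitrarily on $n$.

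Except in Section 6.2, datasets lie in $\{0,1\}^n$ and are adjacent if they differ in at most one coordinate. Inputs and outputs are stored one bit per cell.

The definitions of [RV24] also quantify over all *environments* (initial machine states) compatible with the inputs. Our hard mechanism is implemented without reading uninitialized memory, so it behaves identically in all environments. Our lower bounds use only the environment in which the input starts at cell $0$ and all other cells are zero. We therefore suppress environments where possible. A program is *output-pure* if its output distribution does not depend on the environment.

**Definition 4** (Implementation). A program $P$ *implements* a mechanism $M$ *with error $\beta$* if $Y_P(x)$ is within total variation distance $\beta$ of $M(x)$ for every $x$.

### 2.2 Stability and Privacy Measures

**Definition 5** (Stability [RV24]). Let $x,x'$ range over inputs at distance at most $d_1$.

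- $P$ is *$(d_1\mapsto\{d_2,t\})$-jointly stable* if its output/runtime pairs on $x$ and $x'$ can be coupled so that the outputs are within distance $d_2$ and the runtimes differ by at most $t$.
- $P$ is *$(d_1\mapsto t)$-OC timing stable* if, for every output $y$ possible on both inputs, its runtimes conditioned on $y$ can be coupled to differ by at most $t$.

A mechanism is *$\kappa$-zCDP* [BS16] if its Rényi divergences on adjacent inputs satisfy $D_\alpha\le\kappa\alpha$ for all $\alpha>1$.

Throughout, we write $\lambda=e^\varepsilon$, $\mu=e^{\varepsilon'}$, and
$$\Delta(\rho)=\frac1{1+\rho}-\frac{\mu}{1+\lambda^2\rho}.$$
The next two lemmas restate the single-use case of the bounded-range analysis in [DDR20]. We include their proofs for completeness.

**Lemma 6.** *If $0\le\varepsilon'\le2\varepsilon$, then $\Delta(\rho)\le\delta^*$ for all $\rho\ge0$. If $\varepsilon'<2\varepsilon$, equality holds at some $\rho>0$.*

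*Proof.* If $\mu=\lambda^2$, then $\Delta(\rho)<0=\delta^*$. Otherwise let $\nu=\sqrt\mu<\lambda$. The derivative of $\Delta$ has the sign of $\lambda\nu(1+\rho)-(1+\lambda^2\rho)$. Hence the maximum is at $\rho=(\lambda\nu-1)/(\lambda(\lambda-\nu))>0$. At this point,
$$\Delta(\rho)=\frac{1-\nu/\lambda}{1+\rho}=\frac{(\lambda-\nu)^2}{\lambda^2-1}=\delta^*.\qquad\square$$

**Lemma 7** (Reweighting). *Let $0\le\varepsilon'\le2\varepsilon$. Let $w,w'\ge0$ be functions on a measure space, with finite positive integrals, such that $w\le\lambda w'$ and $w'\le\lambda w$. For every $g$ with values in $[0,1]$,*
$$\frac{\int wg}{\int w}\le\mu\,\frac{\int w'g}{\int w'}+\delta^*.$$

*Proof.* Call the two ratios $p$ and $p'$. We may assume $p>0$, and then $p'>0$. Let $\rho=(1-p)/p$. We have
$$\frac{1-p'}{p'}=\frac{\int w'(1-g)}{\int w'g}\le\lambda^2\,\frac{\int w(1-g)}{\int wg}=\lambda^2\rho .$$
Therefore $p-\mu p'\le\Delta(\rho)\le\delta^*$. $\square$

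## 3 Padding and Timeouts

We first record what can be achieved by simple means.

**Lemma 8.** *Let $P$ be $\varepsilon$-jointly private and let $0\le\varepsilon'\le2\varepsilon$.*

1. *$P$ is $(\varepsilon',\delta^*)$-OC-timing-private.*
2. *Suppose $P$ always halts within $W$ steps, and let $q\in[0,1]$ be rational. Some $(\varepsilon',q\delta^*)$-OC-timing-private program has the same output distribution as $P$. It takes $O(T_P(x))$ steps with probability $q$, and $O(W)$ steps otherwise.*
3. *For every integer $\tau\ge1$, some $\varepsilon$-DP program has constant runtime $O(\tau)$, and its output on $x$ is within total variation distance $\Pr[T_P(x)>\tau]$ of $Y_P(x)$.*

*Proof.* For item 1, fix adjacent $x,x'$, a possible output $y$, and a set $S$ of runtimes. Apply Lemma 7 to counting measure, with $w(t)=\Pr[Y_P(x)=y,\ T_P(x)=t]$, with $w'$ defined likewise for $x'$, and with $g$ the indicator of $S$.

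For item 2, insert a counter increment before every instruction. Toss an independent coin with bias $q$. On heads, stop when $P$ does. On tails, use the counter to pad to a fixed time $O(W)$. Given the output, the runtime is a fixed function of $T_P(x)$ with probability $q$, and a constant otherwise. The claim follows from item 1.

For item 3, use the counter to abort with an empty output after $\tau$ steps of $P$, and pad every execution to the same length. The new output is a function of $(Y_P(x),T_P(x))$, so it is $\varepsilon$-DP. $\square$

Constant-time programs are $(0,0)$-OC-timing-private. By item 3 and Markov's inequality, perfect timing privacy with error $\beta$ thus costs a factor $O(1/\beta)$ over the largest expected runtime of $P$. Theorem 3 shows that this factor is optimal up to polylogarithmic terms when $\delta\le\delta^*/2$.

## 4 A Hard Mechanism

### 4.1 The Construction

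Fix rationals $\lambda=e^\varepsilon>1$ and $\rho>0$, and an integer $k\ge0$. Asymptotic notation hides dependence on these three constants. Let $m\ge k$ be sufficiently large and let $n\ge8m^2$.

Write a dataset as $x=(u,z)$, where $u$ consists of its first $k$ records. Partition $z$ into $m$ fixed blocks, each of size at least $L=\lfloor(n-k)/m\rfloor$. Let $\mathrm{par}(z)\in\{0,1\}^m$ list the parities of the blocks, and let $\bar u$ be the bitwise complement of $u$. Set $j_0=\lfloor m/(1+\lambda)\rfloor$, and define the rational $\eta\in(0,1)$ by
$$\frac{\eta}{1-\eta}=\rho\lambda^k\cdot\frac{(1+\lambda)^m}{2^m\lambda^{m-j_0}}.\tag{1}$$

> **Program 1.** The chain $P=P_2\circ P_1$.
>
> **Input:** A dataset $x=(u,z)$.
>
> **Output:** A pair $y=(a,b)\in\{0,1\}^k\times\{0,1\}^m$.
>
> **Stage $P_1$:** Sample a bit $\texttt{slow}$ that equals $1$ with probability $\eta$.
> - If $\texttt{slow}=0$, write $u$ followed by $m$ uniform random bits.
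> - If $\texttt{slow}=1$, write $\bar u$ followed by $\mathrm{par}(z)$.
>
> **Stage $P_2$:** Flip each of the $k+m$ bits independently with probability $1/(1+\lambda)$.

All probabilities are rational, so each coin needs one $\texttt{RAND}$ instruction. We balance the conditionals inside each loop with $\texttt{NOP}$ instructions, so that the runtime depends only on $\texttt{slow}$. Let $M$ be the mechanism computed by $P$, and write $M(x,y)=\Pr[M(x)=y]$.

**Lemma 9.** *Program 1 has the following properties.*

1. *$P_1$ is $(1\mapsto\{1,0\})$-jointly stable under Hamming distance, and $P_2$ is constant-time and $\varepsilon$-DP.*
2. *The pair $(\texttt{slow},Y_P(x))$ is $\varepsilon$-DP, and $P$ is $\varepsilon$-jointly private.*
3. *$P$ takes $O(m)$ steps if $\texttt{slow}=0$ and $O(n)$ steps otherwise.*
4. *$\eta=\Theta(2^{-Cm})$ for a constant $C>0$.*

*Proof.* Run $P_1$ on adjacent datasets with the same coins. The runtimes are equal, and the outputs differ in at most one bit. Stage $P_2$ is bitwise randomized response [War65] with likelihood ratio $\lambda$. This proves item 1.

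For item 2, condition on the coins of $P_1$ and apply the privacy of $P_2$. Joint privacy follows because the runtime is a function of $\texttt{slow}$. Item 3 is immediate.

For item 4, let $r=1/(1+\lambda)<1/2$ and let $H$ be binary entropy. Then $(1+\lambda)^m/\lambda^{m-rm}=2^{H(r)m}$ and $|j_0-rm|<1$. By (1), we may take $C=1-H(r)$. $\square$

### 4.2 Levels

For $x=(u,z)$ and $y=(a,b)$, define
$$I=\{\ell:a_\ell\ne u_\ell\},\qquad J=\{\ell:b_\ell\ne\mathrm{par}(z)_\ell\}.$$
The *level* of $(x,y)$ is $(|I|,|J|)$. We write $\mathbb E_{i,j}$ for expectation over a uniformly random pair at level $(i,j)$. Equivalently, $x$, $I$, and $J$ are independent and uniform subject to $|I|=i$ and $|J|=j$. A level $(i,j)$ is *central* if $j_0\le j\le j_0+2k+1$. We take $m$ large enough that $j_0+2k+1\le m$.

**Lemma 10.** *If $(x,y)$ has level $(i,j)$, then*
$$M(x,y)=A_i\left(1+\rho\lambda^{2i+j_0-j}\right),\qquad\text{where } A_i=\frac{(1-\eta)\lambda^{k-i}}{2^m(1+\lambda)^k}.$$
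*Moreover, there is a constant $c_1>0$ such that, for every $x$, the pair $(x,M(x))$ lands on each central level with probability at least $c_1\eta/\sqrt m$.*

*Proof.* The fast branch contributes $A_i$ to $M(x,y)$. The slow branch contributes
$$\eta\cdot\frac{\lambda^i}{(1+\lambda)^k}\cdot\frac{\lambda^{m-j}}{(1+\lambda)^m}.$$
By (1), the ratio of the second contribution to the first is $\rho\lambda^{2i+j_0-j}$.

The slow branch alone reaches level $(i,j)$ with probability at least $\eta(1+\lambda)^{-k}\Pr[B=j]$, where $B$ is binomial with parameters $m$ and $1/(1+\lambda)$. On a central level, $j$ is within $O(1)$ of the mean of $B$. Stirling's formula then gives $\Pr[B=j]=\Omega(1/\sqrt m)$. $\square$

## 5 Lower Bounds

### 5.1 Fast Executions

Let $P'$ be any $(\varepsilon',\delta)$-OC-timing-private program that implements $M$ with error $\beta$. Set
$$t=\frac n{2m},\qquad \zeta=\frac{2\beta\sqrt m}{c_1\eta}.$$
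For $y\in\{0,1\}^{k+m}$, define
$$Q(x,y)=\Pr[Y_{P'}(x)=y,\ T_{P'}(x)\le t],\qquad G(x,y)=\frac{Q(x,y)}{M(x,y)}.$$

Our first lemma uses the standard fact that parities are invisible to shallow decision trees.

**Lemma 11.** *There are numbers $s_0,\dots,s_k\ge0$ such that, on every level,*
$$\mathbb E_{i,j}[G]=\frac{s_i}{1+\rho\lambda^{2i+j_0-j}}.\tag{2}$$
*Furthermore, for uniformly random $x$,*
$$\Pr[T_{P'}(x)\le t]\le\beta+\sum_{i=0}^k\binom ki\frac{\lambda^{k-i}}{(1+\lambda)^k}\,s_i.\tag{3}$$

*Proof.* Fix $u$ and $y$. Also fix the randomness of $P'$, by choosing in advance an answer for every step and every possible argument of $\texttt{RAND}$.

We can decide whether $P'$ outputs $y$ within $t$ steps by simulating those steps and then reading at most $k+m$ output cells. The output cells must be counted because a program may return cells that it never read. Since $k\le m$ and $n\ge8m^2$, the number of coordinates of $z$ inspected is at most
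$$t+k+m\le \frac nm-2<L.$$
Hence the set of $z$ for which the event occurs is a disjoint union of subcubes, each fixing fewer than $L$ coordinates. Such a subcube has a free coordinate in every block, so $\mathrm{par}(z)$ is uniform on it. For uniform $z$, the event is therefore independent of $\mathrm{par}(z)$.

Averaging over the randomness of $P'$, we find that $\mathbb E_z[Q((u,z),y)\mid\mathrm{par}(z)=p]$ does not depend on $p$.

A uniform pair at level $(i,j)$ can be drawn in three steps. First choose $u,a,b$ uniformly subject to $|I|=i$. Then choose $p$ uniformly at distance $j$ from $b$. Finally choose $z$ uniformly subject to $\mathrm{par}(z)=p$. It follows that $\mathbb E_{i,j}[Q]$ does not depend on $j$. Define $s_i=\mathbb E_{i,j}[Q]/A_i$. Lemma 10 now gives (2).

Outputs outside $\{0,1\}^{k+m}$ have total probability at most $\beta$. Every $x$ has $\binom ki\binom mj$ outputs at level $(i,j)$, so
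$$\mathbb E_x\sum_yQ(x,y)=\sum_{i,j}\binom ki\binom mjA_is_i=(1-\eta)\sum_i\binom ki\frac{\lambda^{k-i}}{(1+\lambda)^k}\,s_i .$$
This proves (3). $\square$

The next lemma is the only place where we use timing privacy.

**Lemma 12.** *On every central level, $\mathbb E_{i,j}[G]\le1+\zeta$. If $(i,j)$ and $(i',j')$ are central levels, and $(i',j')$ is either $(i+1,j)$ or $(i,j-1)$, then*
$$\mathbb E_{i,j}[G]\le\mu\,\mathbb E_{i',j'}[G]+\delta+(1+\mu)\zeta.\tag{4}$$

*Proof.* Let $M'(x,y)=\Pr[Y_{P'}(x)=y]$ and $R=|M'-M|/M$. For each $x$, we have $\sum_y|M'(x,y)-M(x,y)|\le2\beta$. The function $M$ is constant on each level. So, on a central level, Lemma 10 gives
$$\mathbb E_{i,j}[R]\le\frac{2\beta}{c_1\eta/\sqrt m}=\zeta .$$
The first claim follows from $G\le M'/M\le1+R$.

We next show that, for adjacent $x,x'$ and every $y$,
$$G(x,y)\le\mu G(x',y)+\delta+R(x,y)+\mu R(x',y).\tag{5}$$
There are three cases.

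- If $M'(x,y)=0$, the left side is zero.
- If $M'(x',y)=0$, then $R(x',y)=1$, and (5) follows from $G(x,y)\le1+R(x,y)$.
- Otherwise, let $F=Q/M'$ be the probability of halting within $t$ steps given the output. Timing privacy gives $F(x,y)\le\mu F(x',y)+\delta$. On both inputs, $|G-F|=F\cdot R\le R$. Together these give (5).

Now draw $(x,y)$ uniformly from level $(i,j)$. To reach level $(i+1,j)$, flip $u_\ell$ for a uniform $\ell\notin I$. To reach level $(i,j-1)$, flip the first record of a uniformly chosen block in $J$. In either case the new dataset $x'$ is uniform given $(I,J,\text{the chosen index})$, and the new disagreement sets are uniform among sets of their sizes. Hence $(x',y)$ is uniform on the new level. Averaging (5) proves (4). $\square$

### 5.2 The Threshold for Pure Joint Privacy

**Theorem 13.** *Fix $\varepsilon>0$ with $e^\varepsilon$ rational, $0\le\varepsilon'<2\varepsilon$, and $\gamma\in(0,1)$. There are positive constants $C,c,m_0$ such that, for all $m\ge m_0$ and $n\ge8m^2$, there are a mechanism $M$ on $\{0,1\}^n$ and a number $\eta=\Theta(2^{-Cm})$ with the following properties.*

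1. *An $\varepsilon$-jointly private program implements $M$ exactly. On every input it takes $O(m)$ steps with probability $1-\eta$, and $O(n)$ steps otherwise.*
2. *For every $\delta\ge0$, every $(\varepsilon',\delta)$-OC-timing-private program $P'$ that implements $M$ with error $c\eta/\sqrt m$ satisfies, for uniformly random $x$,*
$$\Pr\left[T_{P'}(x)\le\frac n{2m}\right]\le\frac\delta{\delta^*}+\gamma.$$

*Proof.* We use Program 1, so item 1 is Lemma 9. We choose the constants in the following order.

By Lemma 6 and continuity, there is a rational $\rho>0$ for which $\Delta=\Delta(\rho)\ge\delta^*/(1+\gamma/4)$. Let
$$\theta=\frac{\mu(1+\rho)}{1+\lambda^2\rho}.$$
Then $\Delta=(1-\theta)/(1+\rho)$, so $0<\theta<1$. Choose $k$ such that
$$2(1+\rho)\left(\frac{1+\lambda\theta}{1+\lambda}\right)^k\le\frac\gamma4.\tag{6}$$
This determines $c_1$. Take $\beta=c\eta/\sqrt m$, so that $\zeta=2c/c_1$. Choose $c\le\gamma/4$ small enough that $\zeta\le1$ and $(1+\mu)\zeta/\Delta\le\gamma/4$.

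We may assume $\delta\le\delta^*$, since otherwise item 2 is trivial. Then
$$D:=\frac{\delta+(1+\mu)\zeta}{\Delta}\le\frac\delta{\delta^*}+\frac\gamma2 .$$

For $0\le i<k$, set $j=j_0+2i$ and apply (4) to the central levels $(i,j)$ and $(i+1,j)$. By (2),
$$\frac{s_i}{1+\rho}\le\frac{\mu\,s_{i+1}}{1+\lambda^2\rho}+D\Delta .$$
Multiplying by $1+\rho$ and rearranging gives
$$s_i-D\le\theta\,(s_{i+1}-D).$$
At the central level $(k,j_0+2k)$, Lemma 12 and (2) give $s_k\le2(1+\rho)$. Therefore, for all $i$,
$$s_i\le D+2(1+\rho)\,\theta^{k-i}.$$

Substitute this bound into (3). By the binomial theorem and (6),
$$\Pr[T_{P'}(x)\le t]\le\beta+D+2(1+\rho)\left(\frac{1+\lambda\theta}{1+\lambda}\right)^k\le\frac\gamma4+\left(\frac\delta{\delta^*}+\frac\gamma2\right)+\frac\gamma4.\qquad\square$$

Theorem 3 follows by taking $m=\lceil(\log_2n)/C\rceil$ and adjusting $c$. Then $\eta=\Theta(1/n)$, and Program 1 has expected runtime $O(m+\eta n)=O(\log n)$. With this choice every output has probability at least $n^{-O(1)}$, so the separation does not come from conditioning on negligible events. Taking $m$ to be a large constant instead gives the constant-error version described in Section 1.1.

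Two parameters of the theorem are matched by simple programs. By Lemma 8, for every rational $q\le\min\{1,\delta/\delta^*\}$, an exact $(\varepsilon',\delta)$-OC-timing-private implementation takes $O(m)$ steps with probability at least $q(1-\eta)$. Also, always taking the fast branch gives a constant-time implementation with error $\eta$.

### 5.3 Approximate and Concentrated Joint Privacy

For these privacy measures, no finite timing budget avoids the slowdown.

**Theorem 14.** *Fix $\varepsilon'\ge0$, $\kappa>0$, and $\gamma\in(0,1)$. There are positive constants $C,c,m_0$ such that, for all $m\ge m_0$ and $n\ge8m^2$, there are a mechanism $M$ on $\{0,1\}^n$ and a number $\eta=\Theta(2^{-Cm})$ with the following properties.*

1. *$M$ has an exact implementation whose output and runtime are jointly $(0,\eta)$-DP and $\kappa$-zCDP. It takes $O(m)$ steps with probability $1-\eta$, and $O(n)$ steps otherwise.*
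2. *Every $(\varepsilon',\delta)$-OC-timing-private program $P'$ that implements $M$ with error $c\eta/\sqrt m$ satisfies $\Pr[T_{P'}(x)\le n/(2m)]\le\delta+\gamma$ for uniformly random $x$.*

*Proof.* Choose an integer $\rho>\mu$ with $(1+\rho)/(\rho-\mu)\le1+\gamma/4$. Use Program 1 with $k=0$ and $\lambda=\rho^2$, and let $\varepsilon=\ln\lambda$.

Since $k=0$, the fast branch ignores the data. Thus the program is $(0,\eta)$-jointly private. The slow branch is $\varepsilon$-DP, so the Rényi divergence of $(\texttt{slow},Y_P(x))$ on adjacent inputs satisfies
$$e^{(\alpha-1)D_\alpha}\le1-\eta+\eta\lambda^{\alpha-1}.$$
Using $\ln(1+v)\le v$ and $e^v-1\le ve^v$, we obtain $D_\alpha\le\eta\varepsilon\lambda^{\alpha-1}$. For $\alpha<\varepsilon/\kappa$, this is at most $\kappa$ once $m_0$ is large enough. For $\alpha\ge\varepsilon/\kappa$, Lemma 9 gives $D_\alpha\le\varepsilon\le\kappa\alpha$. The runtime is a function of $\texttt{slow}$, so item 1 follows.

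For item 2, we may assume $\delta\le1$. Take $\beta=c\eta/\sqrt m$, with $c\le\gamma/4$ small enough that $(1+\mu)\zeta\le\gamma/4$. Apply (4) to the levels $(0,j_0+1)$ and $(0,j_0)$. By (2),
$$\frac{s_0}{1+1/\rho}\le\frac{\mu s_0}{1+\rho}+\delta+\frac\gamma4 .$$
Hence
$$s_0\le\frac{1+\rho}{\rho-\mu}\left(\delta+\frac\gamma4\right)\le\delta+\frac{3\gamma}4.$$
Now (3) gives $\Pr[T_{P'}(x)\le t]\le\beta+s_0\le\delta+\gamma$. $\square$

## 6 Chaining and Post-processing

### 6.1 Limits of Modular Analysis

It is noted in [RV24] that post-processing can destroy OC-timing privacy. Our mechanism shows that the loss can be exponentially expensive to undo, even when the post-processing deletes a single bit of a pure DP output.

**Corollary 15.** *The mechanism of Theorem 3 is obtained by deleting one bit from the output of a program that is $\varepsilon$-DP, is $(0,0)$-OC-timing-private, and has expected runtime $O(\log n)$.*

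*Proof.* Let Program 1 also output $\texttt{slow}$. The result is $\varepsilon$-DP by Lemma 9, and its runtime is a function of its output. $\square$

We turn to chaining. Lemma 48 of [RV24] asserts the following: if $P_1$ is $(d_1\mapsto\{d_2,t_1\})$-jointly stable and $P_2$ is $(d_2\mapsto t_2)$-OC timing stable, then $P_2\circ P_1$ is $(d_1\mapsto t_1+t_2)$-OC timing stable. Its proof keeps the coupling for $P_1$ after conditioning on the final output. However, this conditioning reweights the executions of $P_1$, and it does so differently on the two inputs.

**Example 16.** The program in Figure 1 of [RV24] tosses a fair coin, and then outputs either $x$ in six steps or $1-x$ in seven. Coupling the coins shows that it is $(1\mapsto\{1,0\})$-jointly stable. Chain it with a constant-time identity program. The lemma predicts OC timing stability $0$. But given output $0$, the runtimes on $x=0$ and $x=1$ differ by one step.

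This example can be repaired with one $\texttt{NOP}$. Program 1 also meets the hypotheses of the lemma with $t_1=t_2=0$, and Theorem 13 shows that it has no cheap repair.

### 6.2 A Corrected Chaining Theorem

We now allow arbitrary symmetric metrics and countable output spaces. As in [RV24], the chain $P_2\circ P_1$ runs $P_2$ on the output of $P_1$, in an environment that may depend on the execution of $P_1$ but is independent of the coins of $P_2$. Its runtime is the sum of the two runtimes plus a constant $c_0$. Privacy and stability hypotheses are required for all pairs of compatible environments.

Call a nonnegative random variable $\Phi$ a *$(t,\varepsilon_0,\delta_0)$-delay* if $s+\Phi\approx_{\varepsilon_0,\delta_0}s'+\Phi$ for all integers $s,s'$ with $|s-s'|\le t$. The censored Laplace delays of [RV24, §5] are an example.

**Theorem 17.** *Let $P_1$ be $(d_1\mapsto\{d_2,t_1\})$-jointly stable and let $P_2$ be $(d_2\mapsto t_2)$-OC timing stable.*

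1. *Suppose $P_2$ is $\varepsilon$-DP on inputs at distance at most $d_2$, where $\varepsilon>0$. Follow $P_2\circ P_1$ by an independent $(t_1+t_2,\varepsilon_0,\delta_0)$-delay. For every $0\le\varepsilon'\le2\varepsilon$, the resulting program is*
$$\left(\varepsilon'+\varepsilon_0,\ \ \delta^*(\varepsilon,\varepsilon')+e^{\varepsilon'}\delta_0\right)\text{-OC-timing-private}$$
*on inputs at distance at most $d_1$.*
2. *Suppose instead that the output of $P_1$ is a deterministic function of its input and that $P_2$ is output-pure. Then $P_2\circ P_1$ is $(d_1\mapsto t_1+t_2)$-OC timing stable.*

*Proof.* Fix $x,x'$ at distance at most $d_1$, and a final output $y$ possible on both. Couple the output/runtime pairs $(u,v)$ and $(u',v')$ of $P_1$ as in Definition 5. Extend the coupling by drawing the two environments for $P_2$ from their conditional distributions. Let $\omega$ denote this entire outcome. Let $w(\omega)$ and $w'(\omega)$ be the probabilities that $P_2$ then outputs $y$ in the two executions.

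When both probabilities are positive, the OC timing stability of $P_2$ couples its conditional runtimes $r,r'$ so that
$$|(v+r)-(v'+r')|\le t_1+t_2.\tag{7}$$

In item 2, $w$ and $w'$ are positive constants. Conditioning on $y$ therefore leaves the distribution of $\omega$ unchanged, and (7) is the required coupling.

In item 1, the privacy of $P_2$ gives $w\le\lambda w'$ and $w'\le\lambda w$. Fix a set $S$ of runtimes, and let
$$g(\omega)=\Pr[v+r+c_0+\Phi\in S\mid\omega].$$
Define $g'$ likewise, and set $g=g'=0$ where $w=w'=0$. By (7) and the definition of a delay, $g\le e^{\varepsilon_0}g'+\delta_0$.

By Bayes' rule, the probabilities that the total runtime lies in $S$, given output $y$, are $\mathbb E[wg]/\mathbb E[w]$ and $\mathbb E[w'g']/\mathbb E[w']$. Lemma 7 yields
$$\frac{\mathbb E[wg]}{\mathbb E[w]}\le\mu\,\frac{\mathbb E[w'g]}{\mathbb E[w']}+\delta^*\le\mu e^{\varepsilon_0}\,\frac{\mathbb E[w'g']}{\mathbb E[w']}+\mu\delta_0+\delta^*.$$
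The reverse inequality is symmetric. $\square$

Both applications of Lemma 48 in [RV24] chain a deterministic sum or count with an output-pure Laplace program, so item 2 applies to them.

For a randomized first stage, item 1 charges up to $2\varepsilon$ to the timing budget, regardless of the length of the delay. This charge is necessary. When $t_1=t_2=0$, no delay is needed, and item 1 gives exactly $(\varepsilon',\delta^*)$. Suppose that $e^\varepsilon$ is rational and $\delta<\delta^*$. Then Theorem 3, with $\gamma<1-\delta/\delta^*$, provides such a chain with expected runtime $O(\log n)$ for which every $(\varepsilon',\delta)$-OC-timing-private program with the same output distribution has expected runtime $\Omega(n/\log n)$ on some input.
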